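# Size Constrained 2-Clustering in the Plane with Two Binary Heaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin, Bertoni and Goldwurm proved that n points in general position in the plane can be split into clusters of sizes k and n − k, with minimum sum of squared distances from the centroids, in $O(n\sqrt[3]{k}\log^2 n)$ time and $O(n)$ space. We give a short, self-contained proof. The points are stored in two binary heaps joined at their roots, and the algorithm has one rule: two neighbouring points are swapped when their projections on a turning direction become equal. No convex hull is maintained and no bound on k-sets is assumed. The swaps are counted directly from Euler's formula, which gives the slightly better time bound $O(n\log^2 n+n\sqrt[3]{k}\log^{5/3}n)$. On a path, the same rule solves the problem for all k in $O(n^2\log n)$ time.

*Keywords:* size constrained clustering, k-set, kinetic heap, crossing lemma

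## 1. Introduction

In sum-of-squares clustering a finite point set must be divided into groups that are as concentrated as possible around their centroids. The problem is NP-hard for two clusters in unbounded dimension [4], even if their sizes are prescribed [7]. It is also NP-hard for an unbounded number of clusters in the plane [19].

For two planar clusters of sizes k and n − k, Lin, Bertoni and Goldwurm [18, Theorems 3 and 4] obtained a deterministic algorithm using $O(n\sqrt[3]{k}\log^2 n)$ time and $O(n)$ space. It visits the *k-sets* of the input, that is, the subsets of size k cut off by a line. Both clusters are kept in the dynamic convex hull structure of Overmars and van Leeuwen [20], and each new k-set is found by a walk along the two hulls towards a bitangent. The analysis amortizes these walks and invokes Dey's $O(n\sqrt[3]{k})$ bound on the number of k-sets [10].

Other proofs follow from algorithms for the k-level of a line arrangement. The sweep of Edelsbrunner and Welzl [11] can be run with two kinetic priority queues, as discussed by Chan [9]. Suitable queues include kinetic tournaments [5, 8] and the structures of [16]. The much more elaborate structure of Jacob and Brodal [15] gives $O(n\sqrt[3]{k}\log n)$ time, which is faster than the algorithm presented here. All these proofs have two stages. One first builds and analyses a structure that supports insertions and deletions at polylogarithmic cost, and then bounds the number of updates by Dey's theorem.

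In this work we remove the first stage. The points occupy the cells of a fixed tree, the only operation is to swap two neighbours, and an ordinary priority queue selects the next swap. We never bound the cost of passing from one k-set to the next. Instead, we observe that the short argument behind Dey's theorem counts all swaps in the tree at once. A pebble argument supplies the dependence on k. This proves the main theorem of [18] in full, and we also recover its version for all cluster sizes [18, Theorem 5]. The separate algorithms of [18] for the Manhattan norm are not considered.

Several ingredients are known, although we prove everything we use.

- The reduction in Section 3 is that of [7, 18].
- A heap maintained by swaps is the *kinetic heap* of [5, 6]. For a fixed set of linear functions it makes $O(n\log n)$ swaps [13]. Lemma 3 is a relative of that bound for a heap whose contents change.
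- Applying the crossing lemma [3, 17] to convex chains is Dey's idea [10]. Such chains appear in [1] and, for exchanges in matroids, in [12]. Pairing convex with concave chains is a known simplification, recorded for instance in [14].

Our contribution is the analysis in Section 5, which shows that two plain heaps suffice. We are not aware of an earlier proof of this fact.

## 2. Problem definition

We write $p=(p_x,p_y)$ for a point of $\mathbb R^2$ and $\|p\|$ for its Euclidean norm. A set is in *general position* if no three of its points are collinear. The *sum* and the *weight* of a finite non-empty set A are

$$S_A=\sum_{a\in A}a,\qquad W(A)=\sum_{a\in A}\Big\|a-\frac{S_A}{|A|}\Big\|^2 .$$

We use the name given to the problem in [18].

> **2-SCC-2 problem.** The input is a set $X\subset\mathbb R^2$ of n points in general position and an integer k with $1\le k\le n/2$. The output is a subset A of size k that minimizes $W(A)+W(X\setminus A)$.

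Arithmetic operations and comparisons have unit cost. Translations preserve weights, so we assume throughout that $S_X=0$.

## 3. The 2-SCC-2 problem and linear scores

In this section we show where to look for an optimal cluster. The *score* of a point p at *time* $t\in\mathbb R$ is

$$h_t(p)=t\,p_x-p_y .$$

A subset A of X is a *top set* of X if, at some time, every point of A has a strictly higher score than every point of $X\setminus A$.

**Proposition 1.** *A subset A of size k is optimal if and only if it maximizes $\|S_A\|$. In that case, A is a top set of X or −A is a top set of −X.*

*Proof.* Expanding the squares gives $W(A)=\sum_{a\in A}\|a\|^2-\|S_A\|^2/|A|$. Since $S_{X\setminus A}=-S_A$, we get

$$W(A)+W(X\setminus A)=\sum_{p\in X}\|p\|^2-\Big(\frac1k+\frac1{n-k}\Big)\|S_A\|^2,$$

which proves the first claim. Let A be optimal, $a\in A$ and $b\in X\setminus A$. Then $\|S_A-a+b\|^2\le\|S_A\|^2$, that is,

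$$2\langle S_A,a-b\rangle\ge\|a-b\|^2>0 .$$

Perturbing $S_A$ if necessary, we obtain a vector u with $u_y\ne0$ and $\langle u,a-b\rangle>0$ for all such a and b. Either u or −u is a positive multiple of some $(t,-1)$, which proves the second claim. □

## 4. Two tools from Computational Geometry

The first tool is a sweep over time. For points with $p_x<q_x$, let $\sigma(p,q)$ be the slope of the segment pq. Then

$$h_t(p)-h_t(q)=(q_x-p_x)\,\big(\sigma(p,q)-t\big), \tag{1}$$

so q overtakes p at time $\sigma(p,q)$.

A *diagram* consists of n cells arranged in rows, together with arcs, each leading from a cell to a cell in the next row down. A *placement* puts one point of X in each cell, using every point once. Consider an arc with p in its upper cell and q in its lower cell. The arc is *active* if $p_x<q_x$, and its *key* is then $\sigma(p,q)$. The placement is *valid at time t* if $h_t(p)\ge h_t(q)$ on every arc.

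```
Procedure Sweep(D, X)
  fill the diagram D row by row, from the top,
     with the points of X in increasing lexicographic order
  while some arc is active do
     swap the two points on an active arc of minimum key
```

We call this key the *time* of the swap. In every swap the left point *sinks* one row and the right point *rises* one row.

**Lemma 1.** *The times of successive swaps are nondecreasing, and no pair of points is swapped twice. For every $t\in\mathbb R$, some placement met by the procedure is valid at time t.*

*Proof.* The initial placement is valid at all sufficiently negative times. Suppose the current placement is valid at time s. Let $s'$ be its minimum key, with $s'=\infty$ if no arc is active. By (1), $s'\ge s$, and the inequality on each active arc holds from s to $s'$. So does the inequality on each inactive arc, where $h_t(p)-h_t(q)$ is nondecreasing in t. The two points swapped at time $s'$ have equal scores at that time, so the next placement is valid at $s'$. By induction the times are nondecreasing, and each placement is valid from the swap that creates it to the swap that ends it.

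A pair p, q can be swapped only at time $\sigma(p,q)$. By general position no third point has their score at that time. Hence, once swapped, they stay on their now inactive arc until time increases. Thus no pair is swapped twice, the procedure stops, and the intervals of validity cover $\mathbb R$. □

In our diagrams every cell lies on at most three arcs, so a swap affects at most five arcs. We keep the active arcs in a balanced search tree ordered by key. The procedure then uses $O(n)$ space, $O(n\log n)$ time to start, and $O(\log n)$ time per swap.

The second tool is the crossing lemma, with its usual sampling proof [2]. Two segments *cross* if they share a point interior to both. For endpoints in general position, crossing segments are not parallel and have four distinct endpoints.

**Lemma 2.** *Suppose that m distinct segments join points of a set of at most k points in general position, and that c pairs of them cross. Then $m\le 3k/\rho+\rho^2c$ for every $\rho\in(0,1]$.*

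*Proof.* Keep each point independently with probability ρ, and keep a segment if both its endpoints are kept. Let $k'$ points, $m'$ segments and $c'$ crossing pairs remain. Deleting one segment from each crossing pair leaves a simple plane graph, so $m'-c'\le3k'$ by Euler's formula. Taking expectations gives $\rho^2m-\rho^4c\le3\rho k$. □

## 5. Solving the problem for one cluster size

We apply the sweep to a diagram H shaped like an hourglass. It has three parts:

- the *upper heap*, with cells $u_1,\dots,u_k$ and arcs $u_i\to u_{\lfloor i/2\rfloor}$ for $i\ge2$;
- the *middle arc* $u_1\to v_1$;
- the *lower heap*, with cells $v_1,\dots,v_{n-k}$ and arcs $v_{\lfloor i/2\rfloor}\to v_i$ for $i\ge2$.

```
      u2    u3
        \  /
         u1
         |
         v1
        /  \
      v2    v3
     /  \
   v4    v5
```
*Figure 1: The diagram H for n = 8 and k = 3. All arcs point downwards.*

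The rows of H are the levels of the two heaps. The number of *gaps* between consecutive rows is

$$L=1+\lfloor\log_2k\rfloor+\lfloor\log_2(n-k)\rfloor=O(\log n).$$

**Algorithm 1** Solving 2-SCC-2

```
1: for Z in {X, −X} do
2:    run Sweep(H, Z), maintaining the sum S of the upper heap
3:    record the largest value of ‖S‖² and the step where it occurs
4: repeat the better of the two runs up to its recorded step
5: return the points of the upper heap, negated if Z = −X
```

The initial placement counts as step 0. The sum S changes only at swaps on the middle arc, and is updated in constant time.

**Theorem 1.** *Algorithm 1 returns an optimal cluster of size k.*

*Proof.* A directed path leads from every cell of the upper heap to every cell of the lower heap. By Lemma 1, each top set of Z of size k therefore fills the upper heap at some step. The claim follows from Proposition 1. □

It remains to count the swaps in one run, say the run on X. Cut the lexicographically sorted list of points into $\lceil n/k\rceil$ *blocks* of at most k consecutive points, and fix a block Y. Consider the swaps whose rising point belongs to Y. Such a swap is *internal* if its sinking point also belongs to Y, and *external* otherwise.

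**Lemma 3.** *A block Y has at most $2kL$ external swaps.*

*Proof.* Call a point *early* if it precedes Y in the list, and put a pebble on each cell that holds an early point. If the rising point of a swap is early, so is the sinking point. Hence a swap involving exactly one early point moves a pebble one row down. All other swaps leave the pebbles where they are. Every external swap moves a pebble.

At most k pebbles start in the upper heap, and together they make at most kL moves.

For a pebble that starts in the lower heap, let its *load* be the number of points of Y in the subtree rooted at its current cell. A swap on the arc entering that cell from above involves two early points. So the load changes only when the pebble moves. When it does move, its subtree gains no point and loses the rising point. Thus the load never increases, and it drops whenever the pebble is moved by an external swap. The initial loads sum to at most kL, because each point of Y has at most L ancestors in the lower heap. These pebbles therefore account for at most kL further external swaps. □

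**Lemma 4.** *A block Y has at most $12\,k^{4/3}L^{2/3}$ internal swaps.*

*Proof.* Give every point of X one token for each of the L gaps. The token is red if the point starts above that gap, and blue if it starts below. When two points are swapped across a gap, they trade their tokens for that gap. A point's token is therefore always red when the point is above the gap and blue when it is below.

Now follow the tokens in the plane. Suppose p sinks and q rises. Then a red token travels rightwards along the segment pq, and a blue token travels leftwards along it. The slope of pq is the time of the swap, and these times are nondecreasing. Hence *the route of a red token is the graph of a convex function, and the route of a blue token is the graph of a concave function.*

A red token that visits Y either starts in Y or enters Y by an external swap. A blue token that visits Y either ends in Y or leaves Y by an external swap. The block holds at most kL tokens at any moment. By Lemma 3, at most $3kL$ tokens of each colour visit it.

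Draw the segments of the m internal swaps, which are distinct by Lemma 1. Suppose two of them, e and f, cross, and e has the smaller slope. Assign to this crossing the red token that travelled along e and the blue token that travelled along f. On the interval where both routes are defined, the red function minus the blue function is convex. At the abscissa of the crossing this difference is zero and has negative derivative. A convex function has at most one such zero, since it is positive everywhere to the left of one. So the two tokens determine the abscissa, and with it the segments e and f of their routes.

It follows that at most $(3kL)^2$ pairs of segments cross. Lemma 2 with $\rho=(kL^2)^{-1/3}$ gives

$$m\le 3k/\rho+9\rho^2k^2L^2=12\,k^{4/3}L^{2/3}.\qquad\square$$

**Theorem 2.** *For every $1\le k\le n/2$, Algorithm 1 is deterministic, uses $O(n)$ space, and runs in time*

$$O\big(n\log^2n+n\sqrt[3]{k}\,\log^{5/3}n\big).$$

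*In particular, it runs in $O(n\sqrt[3]{k}\log^2n)$ time.*

*Proof.* Every swap is internal or external for the block of its rising point. By Lemmas 3 and 4, the number of swaps in a run is at most

$$\lceil n/k\rceil\,\big(2kL+12\,k^{4/3}L^{2/3}\big)=O\big(n\log n+n\sqrt[3]{k}\,\log^{2/3}n\big).$$

There are at most three runs. Each takes $O(n)$ space, $O(n\log n)$ time to start, and $O(\log n)$ time per swap. □

## 6. Solving the problem for all cluster sizes

If the diagram is a path, Procedure Sweep is the classical method of keeping points sorted along a turning direction, and it handles all sizes together. As in [18], each solution is returned as a description of constant size, from which the cluster can be listed in $O(n)$ time.

**Theorem 3.** *Optimal clusters for all $k=1,\dots,\lfloor n/2\rfloor$ can be found in $O(n^2\log n)$ time and $O(n)$ space.*

*Proof.* Run the sweep on a path of n cells, for X and for −X. For every k, maintain the sum of the first k points and the largest squared norm it has attained. A swap changes only one of these sums, and each run has at most $\binom n2$ swaps by Lemma 1. By the same lemma, every top set occurs as a prefix. Proposition 1 then shows that the best prefix of each size is optimal, after negation if it comes from −X.

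To describe a best prefix, store its run and the swap that created it, or a mark if it is a prefix of the initial placement. If q rose in that swap, at time t, the prefix consists of q and the points r with $h_t(r)>h_t(q)$. □

## 7. Conclusions

We have proved the Euclidean bounds of [18] with one swapping rule, applied to an hourglass for a single cluster size and to a path for all sizes. The simplification rests on the fact that tokens trace convex and concave routes at every gap of the diagram, whether or not the points above that gap form a k-set. The argument that usually counts only the k-sets therefore also counts the work of finding them.
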